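\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title[An elementary proof for FRB and SDR with partial inverse]
{An Elementary Convergence Proof for Forward-Reflected-Backward and
Shadow-Douglas--Rachford with Partial Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Rold\'an's theorem on the weak
convergence of forward-reflected-backward splitting with partial inverse,
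for the whole step-size range $]0,2/(4\beta+\zeta)[$. The proof compares two
weighted means of squared distances. Their difference is an affine function,
and monotonicity lets us estimate it at the new iterate instead of at a
solution. There the estimate consists of discarding two squares. We use no
Young inequality, no sum theorem, and no cited result on partial inverses or
splitting algorithms. The same two preliminary lemmas also yield the
companion theorem on shadow-Douglas--Rachford splitting, with one update
corrected and with a larger range of step-sizes.

\medskip
\noindent\textbf{Keywords.} \emph{Monotone inclusions, splitting algorithms,
partial inverse, forward-reflected-backward, shadow-Douglas--Rachford,
Fej\'er monotonicity.}

\medskip
\noindent 2020 \emph{Mathematics Subject Classification.}
47H05, 47J25, 65K05, 90C25.
\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the convergence of two splitting methods for the
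following inclusion.

\begin{pro}\label{prob}
Let $V$ be a closed vector subspace of a real Hilbert space $\HH$, with
normal cone $N_V$, and let $\beta,\zeta>0$. Suppose that
$A\colon\HH\to2^{\HH}$ is maximally monotone, that $B\colon\HH\to\HH$ is
monotone and $\beta$-Lipschitzian, and that $C\colon\HH\to\HH$ is
$\zeta^{-1}$-cocoercive. The task is to find a point of
\begin{equation}
Z=\{x\in\HH \mid 0\in Ax+Bx+Cx+N_Vx\},
\end{equation}
which is assumed to be nonempty.
\end{pro}

For $V=\HH$, Malitsky and Tam \cite[Theorem~5.2]{MT} solved
Problem~\ref{prob} with the \emph{forward-half-reflected-backward} method
(FHRB),
\begin{equation}\label{eq:FHRB}
(\forall n\in\N)\quad
x_{n+1}=J_{\gamma A}\big(x_n-\gamma(2Bx_n-Bx_{n-1}+Cx_n)\big),
\end{equation}
which converges weakly for $\gamma\in\,]0,2/(4\beta+\zeta)[$. Moving the
reflection outside the resolvent gives the
\emph{forward-shadow-Douglas--Rachford} method (FSDR),
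\begin{equation}\label{eq:FSDR}
(\forall n\in\N)\quad
x_{n+1}=J_{\gamma A}\big(x_n-\gamma(B+C)x_n\big)-\gamma(Bx_n-Bx_{n-1}).
\end{equation}
It was introduced in \cite{CMT} for $C=0$ and
$\gamma\in\,]0,1/(3\beta)[$; the cocoercive term is treated, for instance,
in \cite{YZT,Roldan}.

A general subspace is usually handled through Spingarn's partial inverse
\cite{Spingarn}. This was done for $B=0$ in \cite{BA1}, for $C=0$ in
\cite{BA2}, and for the full problem in \cite{BCRT}, where $B$ is evaluated
twice per iteration. Rold\'an \cite{Roldan} brought this down to one
evaluation by extending FHRB and FSDR. His main result,
\cite[Theorem~3.2]{Roldan}, states that the primal and dual iterates of the
extension of FHRB converge weakly for $\gamma\in\,]0,2/(4\beta+\zeta)[$.

The known proof has three layers. First, results from \cite{BA1,BA2} are used
to build an auxiliary inclusion with the partial inverse of $\gamma A$, to
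recognize the algorithm as FHRB for that inclusion, and to translate its
solutions back. The other two layers lie inside the convergence theorem for
FHRB, whose shortest proof known to us is that of Morin, Banert, and
Giselsson \cite[Lemma~3.1, Theorem~3.1, and Corollary~5.1]{MBG}. There, a
Lyapunov inequality is derived from a four-point identity and two Young
inequalities with tuned weights. Then the cluster points are identified by
means of the maximal monotonicity of a sum and the weak-strong closedness of
its graph.

In this article we prove the theorem directly. Of the first layer, only an
exchange of components in one scalar product remains (Lemma~\ref{lem:swap}).
The third is replaced by testing monotonicity at one explicit point
(Lemma~\ref{lem:limit}). The main simplification is in the second layer,
which becomes the chain
\[
\Phi_n(\bar z)-\Phi_{n+1}(\bar z)\ \ge\ f_n(\bar z)\ \ge\ f_n(z_{n+1})\ \ge\
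\Big(1-2\gamma\beta-\frac{\gamma\zeta}{2}\Big)\|z_{n+1}-z_n\|^2 .
\]
Here $z_n$ is the primal-dual iterate, $\bar z$ is a primal-dual solution,
$\Phi_n$ is a weighted mean of two squared distances, and $f_n$ is affine.
The three inequalities are, in this order, cocoercivity, monotonicity, and
Lipschitz continuity. No cross term has to be estimated, so the argument is
shorter even for $V=\HH$. The only theorems we import are Minty's theorem,
which is needed to define the algorithm, and the weak sequential compactness
of bounded sets. We also prove the second convergence theorem of
\cite{Roldan}, on the extension of FSDR, under a weaker step-size condition.

Two points in the statements of \cite{Roldan} need care. The monotonicity of
$B$ is assumed in its abstract but omitted from its Problem~1.1, and one
update of its second algorithm is misprinted. Both corrections are necessary;
see Remarks~\ref{rem:FRB} and~\ref{rem:SDR}.

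Section~\ref{sec:prelim} contains the notation and the two lemmas. The
convergence theorems are proved in Section~\ref{sec:main}, and
Section~\ref{sec:concl} concludes.

\section{Notations and Preliminaries}\label{sec:prelim}

We write $\scal{\cdot}{\cdot}$ for the scalar product of $\HH$, and $\to$ and
$\weak$ for strong and weak convergence. A cluster point is the weak limit of
a subsequence. A bounded sequence has a cluster point, and it converges weakly
if it has only one. Our terminology is that of \cite{BC}. In particular, the
assumption on $C$ reads
$\scal{x-x'}{Cx-Cx'}\ge\zeta^{-1}\|Cx-Cx'\|^2$, so $C$ is monotone and
$\zeta$-Lipschitzian. Minty's theorem \cite{Minty} states that, for every
$\tau>0$ and $u\in\HH$, there is a unique point $p=J_{\tau A}u$ such that
$u-p\in\tau Ap$.

We also use Opial's observation \cite{Opial}:
\begin{equation}\label{eq:opial}
\text{if $q,q'$ are cluster points of $(q_n)$ and $\|q_n-q\|$, $\|q_n-q'\|$
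converge, then $q=q'$.}
\end{equation}
Indeed, subtracting the squared distances shows that $\scal{q_n}{q-q'}$
converges, whence $\scal{q}{q-q'}=\scal{q'}{q-q'}$.

Let $P$ and $Q$ be the orthogonal projections onto $V$ and $V^\perp$, and fix
$\gamma>0$. Set
\begin{equation}
F=P(B+C)P
\quad\text{and}\quad
S=\{x+\gamma y\mid x\in V,\ y\in V^\perp,\ y-Fx\in Ax\}.
\end{equation}
The operator $F$ is monotone and $(\beta+\zeta)$-Lipschitzian. Since $N_Vx$
is $V^\perp$ for $x\in V$ and is empty otherwise, we have $Z=P(S)$, and so
$S\ne\varnothing$. Whenever we write $z=x+\gamma y$, with or without indices
or bars, it is understood that $x\in V$ and $y\in V^\perp$.

\begin{lem}\label{lem:swap}
Let $\bar z=\bar x+\gamma\bar y\in S$ and $u\in\HH$. Set $p=J_{\gamma A}u$
and $t=Pp+Q(u-p)$. Then
\[
\scal{u-t+\gamma F\bar x}{t-\bar z}\ge0 .
\]
\end{lem}

\begin{proof}
The $V^\perp$-components of the two factors are $Qp$ and
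$Q(u-p)-\gamma\bar y$. Exchanging them does not change the scalar product, and
turns it into $\scal{u-p-\gamma(\bar y-F\bar x)}{p-\bar x}$. This is
nonnegative because $\gamma A$ is monotone.
\end{proof}

\begin{lem}\label{lem:limit}
Let $z_k=x_k+\gamma y_k\weak z=x+\gamma y$, let $e_k\to0$, and set
$p_k=J_{\gamma A}(z_k-\gamma Fx_k-e_k)$. If $p_k-x_k\to0$, then $z\in S$.
\end{lem}

\begin{proof}
We have $a_k:=y_k-Fx_k+(x_k-p_k-e_k)/\gamma\in Ap_k$. All the sequences are
bounded and $\scal{x_k}{y_k}=0=\scal{x}{y}$. Hence, whenever $a\in Ap$,
\begin{equation}\label{eq:test}
\begin{aligned}
0&\le\scal{p_k-p}{a_k-a}+\scal{x_k-p}{Fx_k-Fp}\\
&=\scal{x_k-p}{y_k-a-Fp}+o(1)\ \to\ \scal{x-p}{y-a-Fp}.
\end{aligned}
\end{equation}
Take $0<\tau<1/(\beta+\zeta)$, $p=J_{\tau A}(x+\tau(y-Fx))$, and
$a=y-Fx+(x-p)/\tau\in Ap$. The limit in \eqref{eq:test} is then at most
$(\beta+\zeta-1/\tau)\|x-p\|^2$. Thus $p=x$ and $y-Fx=a\in Ax$.
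\end{proof}

The ideas in these lemmas are classical. The exchange of components is the
identity behind the partial inverse \cite{Spingarn}, and
Lemma~\ref{lem:limit} is a demiclosedness property proved by Minty's
test-point device.

\section{Main Results}\label{sec:main}

We treat the two algorithms of \cite{Roldan} in separate subsections. Each
proof depends only on Section~\ref{sec:prelim}. In both we write
\[
\theta=\gamma\beta\qquad\text{and}\qquad\eta=\gamma\zeta/2 .
\]

\subsection{Forward-Reflected-Partial Inverse-Backward Splitting}

The next two statements are Algorithm~3.1 and Theorem~3.2 of \cite{Roldan}.

\begin{algo}\label{algo:FRB}
Given $\gamma>0$, $x_{-1},x_0\in V$, and $y_0\in V^\perp$, set
$w_{-1}=Bx_{-1}$ and iterate
\begin{equation}
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&w_n=Bx_n\\
&u_n=x_n+\gamma y_n-\gamma P(2w_n-w_{n-1}+Cx_n)\\
&p_n=J_{\gamma A}u_n\\
&x_{n+1}=Pp_n\\
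&y_{n+1}=y_n-(p_n-x_{n+1})/\gamma .
\end{aligned}\right.
\end{equation}
(The choice $w_{-1}=PBx_{-1}$ produces the same iterates.)
\end{algo}

\begin{teo}\label{teo:FRB}
Consider Problem~\ref{prob} and run Algorithm~\ref{algo:FRB} with
$0<\gamma<2/(4\beta+\zeta)$. Then $x_n\weak\bar x$ and $y_n\weak\bar y$ for
some $\bar x\in Z$ and some
$\bar y\in V^\perp\cap(A\bar x+P(B+C)\bar x)$.
\end{teo}

\begin{proof}
The step-size condition says that $2\theta+\eta<1$. By induction, $x_n\in V$
and $y_n\in V^\perp$. We must therefore show that $z_n=x_n+\gamma y_n$
converges weakly to a point of $S$. Since $Qu_n=\gamma y_n$, we have
$z_{n+1}=Pp_n+Q(u_n-p_n)$.

Fix any $\bar z=\bar x+\gamma\bar y\in S$ and consider the points
\[
v_n=z_n-\tfrac1\beta P(w_n-w_{n-1})
\qquad\text{and}\qquad
c_n=z_n-\tfrac2\zeta P(Cx_n-C\bar x).
\]
The Lipschitz continuity of $B$ and the cocoercivity of $C$ give
\begin{gather}
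\|v_{n+1}-z_{n+1}\|\le\|z_{n+1}-z_n\|,\label{eq:lip}\\
\|z_n-\bar z\|^2-\|c_n-\bar z\|^2
=\tfrac4\zeta\scal{x_n-\bar x}{Cx_n-C\bar x}
-\tfrac4{\zeta^2}\|P(Cx_n-C\bar x)\|^2\ge0 .\label{eq:coco}
\end{gather}
For $h\in\HH$, define
\begin{align*}
\Phi_n(h)&=(1-\theta)\|z_n-h\|^2+\theta\|v_n-h\|^2,\\
f_n(h)&=(1-\theta-\eta)\|z_n-h\|^2+\eta\|c_n-h\|^2+\theta\|v_n-h\|^2
-\Phi_{n+1}(h).
\end{align*}
The terms in $\|h\|^2$ cancel in $f_n$, so $f_n(h)=f_n(0)-2\scal{g_n}{h}$,
where
\begin{align*}
g_n&=(1-\theta-\eta)z_n+\eta c_n+\theta v_n-(1-\theta)z_{n+1}-\theta v_{n+1}\\
&=(u_n-z_{n+1}+\gamma F\bar x)+\gamma P(Bx_{n+1}-B\bar x).
\end{align*}
By Lemma~\ref{lem:swap} and the monotonicity of $B$,
$\scal{g_n}{z_{n+1}-\bar z}\ge0$. This is the middle inequality in
\begin{equation}\label{eq:chain}
\Phi_n(\bar z)-\Phi_{n+1}(\bar z)\ \ge\ f_n(\bar z)\ \ge\ f_n(z_{n+1})
\ \ge\ (1-2\theta-\eta)\|z_{n+1}-z_n\|^2 .
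\end{equation}
The first inequality is \eqref{eq:coco}. For the last one, discard the squares
containing $c_n$ and $v_n$, and note that
$\Phi_{n+1}(z_{n+1})\le\theta\|z_{n+1}-z_n\|^2$ by \eqref{eq:lip}.

By \eqref{eq:chain}, the nonnegative sequence $\Phi_n(\bar z)$ converges,
$(z_n)$ is bounded, and $z_{n+1}-z_n\to0$. Then $v_n-z_n\to0$ by
\eqref{eq:lip}, so $\|z_n-\bar z\|$ converges for every $\bar z\in S$.
Moreover,
\[
u_n=z_n-\gamma Fx_n-\theta(z_n-v_n)
\quad\text{and}\quad
p_n-x_n=(P-Q)(z_{n+1}-z_n)\to0 .
\]
Thus every cluster point of $(z_n)$ lies in $S$ by Lemma~\ref{lem:limit}, and
there is only one by \eqref{eq:opial}.
\end{proof}

\begin{rem}\label{rem:FRB}\leavevmode
\begin{enumerate}
\item Inequality \eqref{eq:chain} says that the pair $(z_n,v_n)$ is Fej\'er
monotone with respect to $\{(\bar z,\bar z)\mid\bar z\in S\}$ in $\HH^2$ with
weights $(1-\theta,\theta)$. The step-size condition says that the weight
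$1-\theta-\eta$ left at $z_n$ exceeds the weight $\theta$ of $v_{n+1}$.

\item The closest earlier argument is \cite[Lemma~3.1]{MBG}. With
$m_n=(1-\theta)z_n+\theta v_n$, we have
\[
\Phi_n(\bar z)=\|m_n-\bar z\|^2+\theta(1-\theta)\|v_n-z_n\|^2 .
\]
For $V=\HH$, $m_n$ is the corrected iterate of \cite{MBG}, and replacing
$\|v_n-z_n\|$ by its upper bound $\|z_n-z_{n-1}\|$ gives the Lyapunov function
used there. Also, \eqref{eq:coco} is the familiar nonexpansiveness of
$\id-(2/\zeta)PCP$; see \cite[Chapter~4]{BC}. Our contribution is to
distribute the weight over $z_n$, $v_n$, and $c_n$ and to evaluate at
$z_{n+1}$, which removes both Young inequalities.

\item The interval of step-sizes cannot be enlarged, for any $\beta$ and
$\zeta$. Shehu \cite{Shehu} showed this in the absence of $C$, and his example
extends as follows. On $\HH=V=\mathbb C\simeq\R^2$, let $A$ and $B$ be
multiplication by $i\beta$, and let $C$ be multiplication by $\zeta(1+i)/2$,
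which is $\zeta^{-1}$-cocoercive. The divergent sequence $x_n=(-i)^n$
satisfies \eqref{eq:FHRB} exactly when
$\theta-i=(1-\theta-\eta)-i(2\theta+\eta)$, that is, when
$\gamma=2/(4\beta+\zeta)$.

\item The monotonicity of $B$ cannot be dropped. If $\HH=V=\R$, $A=C=0$,
$B=-\id$, and $x_{-1}=x_0=1$, then $x_{n+1}\ge(1+\gamma)x_n$ for all $n$, so
$x_n\to+\infty$.
\end{enumerate}
\end{rem}

\subsection{Forward-Partial Inverse-Shadow-Douglas--Rachford}

We turn to \cite[Algorithm~3.4]{Roldan}, with its last line corrected as
explained in Remark~\ref{rem:SDR}.

\begin{algo}\label{algo:SDR}
Given $\gamma>0$, $x_{-1},x_0\in V$, and $y_0\in V^\perp$, set
$w_{-1}=Bx_{-1}$ and iterate
\begin{equation}
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&w_n=Bx_n\\
&p_n=J_{\gamma A}\big(x_n+\gamma y_n-\gamma P(w_n+Cx_n)\big)\\
&x_{n+1}=P\big(p_n-\gamma(w_n-w_{n-1})\big)\\
&y_{n+1}=y_n-(p_n-Pp_n)/\gamma .
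\end{aligned}\right.
\end{equation}
\end{algo}

The shifted sequence $(s_n)$ in the next proof comes from \cite{CMT}. We
gain in step-size by estimating the cocoercive term once, against the residual
$r_n$, instead of splitting it in two as in \cite{YZT,Roldan}.

\begin{teo}\label{teo:SDR}
Consider Problem~\ref{prob} and run Algorithm~\ref{algo:SDR} with
\begin{equation}\label{eq:stepSDR}
0<\gamma<\frac1\beta
\qquad\text{and}\qquad
\frac{2\gamma\beta}{1-\gamma\beta}+\frac{\gamma\zeta}{2}<1 .
\end{equation}
Then $x_n\weak\bar x$ and $y_n\weak\bar y$ for some $\bar x\in Z$ and some
$\bar y\in V^\perp\cap(A\bar x+P(B+C)\bar x)$.
\end{teo}

\begin{proof}
Again $x_n\in V$ and $y_n\in V^\perp$, and we show that $z_n=x_n+\gamma y_n$
converges weakly to a point of $S$. Since $B$ is monotone, $R=\id+\gamma PBP$
satisfies
\begin{equation}\label{eq:R}
(\forall z,z'\in\HH)\quad\|Rz-Rz'\|\ge\|z-z'\|.
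\end{equation}
Set
\[
e_n=\gamma P(w_n-w_{n-1}),\qquad t_n=z_{n+1}+e_n,\qquad r_n=z_n-t_n,\qquad
s_n=Rz_n-e_n .
\]
Then $t_n=Pp_n+\gamma y_{n+1}$, $s_n-s_{n+1}=r_n$, and
$\|e_{n+1}\|\le\theta\|z_n-z_{n+1}\|=\theta\|r_n+e_n\|$.

Fix any $\bar z=\bar x+\gamma\bar y\in S$, and write
$b=\gamma P(Bx_n-B\bar x)$ and $c=\gamma P(Cx_n-C\bar x)$. We apply
Lemma~\ref{lem:swap} to $u=z_n-\gamma Fx_n$, for which $t=t_n$, and then use
the monotonicity of $B$ and the cocoercivity of $C$:
\begin{align*}
\scal{r_n}{t_n-\bar z}&\ge\scal{b+c}{z_n-\bar z-r_n}\\
&\ge\frac{\|c\|^2}{2\eta}-\scal{c}{r_n}-\scal{b}{r_n}
\ge-\frac\eta2\|r_n\|^2-\scal{b}{r_n}.
\end{align*}
As $t_n-\bar z+b=s_{n+1}+e_n-R\bar z$, it follows that
\[
\|s_n-R\bar z\|^2-\|s_{n+1}-R\bar z\|^2
=\|r_n\|^2+2\scal{r_n}{s_{n+1}-R\bar z}
\ge(1-\eta)\|r_n\|^2-2\scal{r_n}{e_n}.
\]
Hence $\Psi_n=\|s_n-R\bar z\|^2+\|e_n\|^2/\theta$ satisfies
\begin{align*}
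\Psi_n-\Psi_{n+1}
&\ge(1-\eta)\|r_n\|^2-2\scal{r_n}{e_n}+\frac{\|e_n\|^2}{\theta}
-\theta\|r_n+e_n\|^2\\
&=\Big(1-\eta-\frac{2\theta}{1-\theta}\Big)\|r_n\|^2
+\frac{1-\theta^2}{\theta}\Big\|e_n-\frac{\theta}{1-\theta}r_n\Big\|^2 .
\end{align*}
Both coefficients are positive by \eqref{eq:stepSDR}. So $r_n\to0$,
$e_n\to0$, and $\|Rz_n-R\bar z\|$ converges for every $\bar z\in S$. By
\eqref{eq:R}, $(z_n)$ is bounded.

Let $z_k\weak z=x+\gamma y$, where $k$ runs along a subsequence. We have
$p_k=J_{\gamma A}(z_k-\gamma Fx_k)$ and $p_k-x_k=(Q-P)r_k\to0$, so $z\in S$ by
Lemma~\ref{lem:limit}. We may now take $(p,a)=(x,y-Fx)$ in \eqref{eq:test}.
The limit is $0$, and $A$, $B$, and $C$ each contribute a nonnegative term, so
$\scal{x_k-x}{Bx_k-Bx}\to0$. Therefore, for $h\in\HH$ and $\tau>0$,
\[
0\le\scal{x_k-x-\tau h}{Bx_k-B(x+\tau h)}
=\tau\scal{h}{B(x+\tau h)-Bx_k}+o(1).
\]
Thus $\limsup_k\scal{h}{Bx_k}\le\scal{h}{B(x+\tau h)}$. Letting
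$\tau\downarrow0$ and using both $h$ and $-h$, we get $Bx_k\weak Bx$, and so
$Rz_k\weak Rz$. If $z'$ is another cluster point of $(z_n)$, then
\eqref{eq:opial} applied to $(Rz_n)$ gives $Rz=Rz'$, and \eqref{eq:R} gives
$z=z'$.
\end{proof}

\begin{rem}\label{rem:SDR}\leavevmode
\begin{enumerate}
\item Proposition~3.5 and Theorem~3.7 of \cite{Roldan} assume that
$\frac23-(2\beta+\zeta)\gamma-\beta^2\zeta\gamma^3>0$. This forces
$\theta+\eta<1/3$, and hence $2\theta/(1-\theta)+\eta<3\theta+\eta<1$. So
Theorem~\ref{teo:SDR} covers all those step-sizes, and its case $V=\HH$ covers
\eqref{eq:FSDR}. The upper bound defined by \eqref{eq:stepSDR} tends to the
bound $1/(3\beta)$ of \cite{CMT} as $\zeta\to0$, and to the forward-backward
bound $2/\zeta$ as $\beta\to0$. For $\beta=2$ and $\zeta=5$, the values in the
first experiment of \cite{Roldan}, it rises from about $0.073$ to about
$0.127$.

\item The last line of the algorithm is printed in \cite{Roldan} as
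$y_{n+1}=y_n-(p_n-x_{n+1})/\gamma$. With that update, $y_n$ may leave
$V^\perp$ and the conclusion fails. For instance, if $\HH=V=\R$, $A=C=0$, and
$B=\id$, it gives $y_{n+1}=x_{-1}-x_n$, so $x_n$ and $y_n$ cannot both tend to
$0$ when $x_{-1}\ne0$. Algorithm~\ref{algo:SDR} is the recurrence that the
proof in \cite{Roldan} analyzes, namely FSDR applied to the partial inverse.
\end{enumerate}
\end{rem}

\section{Conclusions}\label{sec:concl}

The convergence of forward-reflected-backward splitting with partial inverse
rests on the single chain \eqref{eq:chain}, in which each monotonicity,
Lipschitz, and cocoercivity assumption is used once. Together with two short
lemmas, it gives weak convergence of the primal and dual iterates on the
largest possible interval of step-sizes, and it contains the convergence of
FHRB as the case $V=\HH$. The same lemmas handle the shadow-Douglas--Rachford
variant under \eqref{eq:stepSDR}. We do not know whether that condition is
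optimal for $\zeta>0$.

\end{document}
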